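\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Mix}{\operatorname{Mix}}
\newcommand{\Long}{\operatorname{Long}}
\newcommand{\Norm}{\operatorname{Norm}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\Mean}{\operatorname{Mean}}

\title{Parameter-Free Decentralized Optimization at Optimal Rates\\ with Locally Lipschitz Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized methods of optimal complexity are tuned with the smoothness constant, the strong convexity modulus and the spectral gap $\gamma$ of the network. Agents rarely know these numbers, and the first need not exist when gradients are only locally Lipschitz. The methods designed to avoid such tuning have unaccelerated guarantees. We close this gap for anonymous agents on both static and time-varying networks. Let $\tau$ be of order $\gamma^{-1/2}$ in the static case and $\gamma^{-1}$ otherwise. For convex problems, our deterministic method reaches accuracy $\epsilon$ in $\cO(\tau\sqrt{LR^2/\epsilon})$ rounds and $\cO(\sqrt{LR^2/\epsilon})$ gradient evaluations per agent, plus $\tO(\tau)$ terms independent of $\epsilon$. Here $R$ is the initial distance to a solution and $L$ is the smoothness constant on a ball of radius $\cO(R)$. For strongly convex problems with local condition number $\kappa$, the leading terms are $\cO(\tau\sqrt\kappa\log(1/\epsilon))$ and $\cO(\sqrt\kappa\log(1/\epsilon))$. All four match the best tuned methods up to absolute constants. We also show that an additive $\Omega(\tau)$ in the gradient count cannot be avoided.
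\end{abstract}

\noindent\textbf{Keywords:} Decentralized optimization, parameter-free methods, acceleration, local Lipschitz continuity, time-varying networks, complexity analysis

\medskip
\noindent\textbf{Mathematics Subject Classification:} 68W15 90C25 90C60

\section{Introduction}
In decentralized optimization, agents with private data minimize the average of their losses without a server. Each agent evaluates its own gradients and talks to its neighbors. The optimal numbers of communication rounds and gradient evaluations for smooth convex losses are well understood \cite{S17,S19,KSR20,K21,LL24}. However, the methods that attain them take as input constants that depend on all the data and on the whole network.

\subsection{Decentralized optimization without global constants}
Two examples show why these constants may be unavailable.

\paragraph{Losses that are only locally smooth}
The Poisson loss $e^{\langle a,x\rangle}-b\langle a,x\rangle$ has no global smoothness constant. Neither does the penalty $[\|x\|^2-1]_+^2$ of a quadratic constraint. The relevant constant depends on the location of the unknown solution.

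\paragraph{Networks that change}
When links vary from round to round, the relevant spectral gap is the worst one over the entire run. It cannot be measured in advance, and there is no fixed spanning tree on which to emulate a server.

\medskip
We therefore study the problem
\begin{equation}\label{pb}
\boxed{\ f^*=\min_{x\in\bR^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}\ }
\end{equation}
with $n\ge2$ agents, under the following standing assumptions.

\begin{assumption}\label{as:f}
Each $f_i:\bR^d\to\bR$ is convex with a locally Lipschitz gradient, and \eqref{pb} has a solution $x^*$. An oracle call by agent $i$ returns $f_i(x)$ and $\nabla f_i(x)$.
\end{assumption}

\begin{assumption}\label{as:net}
\begin{enumerate}[label=(\alph*),leftmargin=1.5em]
\item Rounds are numbered $t=1,2,\ldots$ by a common clock. In round $t$, each agent broadcasts $\cO(1)$ vectors and scalars to its neighbors in a connected undirected graph, which may depend on $t$.
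\item This graph carries a symmetric doubly stochastic matrix $W_t$ with $\|W_t-\mathbf1\mathbf1^T/n\|_2\le1-\gamma$, where $\gamma\in(0,1]$. An agent sees the weight of each message that it receives.
\item The agents have no identifiers, run the same deterministic program and start from $0\in\bR^d$. They know whether the network is static ($W_t\equiv W$), but know no bound on $n$, $\gamma$, $\|x^*\|$ or any constant of the $f_i$.
\end{enumerate}
\end{assumption}

Put $\tau=\lceil12/\sqrt\gamma\rceil$ for static networks and $\tau=\lceil3/\gamma\rceil$ otherwise. For globally $L$-smooth losses and $\|x^*\|\le R$, tuned methods use $\cO(\sqrt{LR^2/\epsilon})$ oracle calls, or $\cO(\sqrt\kappa\log(1/\epsilon))$ under strong convexity, and $\tau$ times as many rounds. \emph{Can the same rates be attained under Assumptions~\ref{as:f} and~\ref{as:net} alone?} A grid search over the unknown constants would multiply the cost by logarithmic factors, and the adaptive methods reviewed below are not accelerated.

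Our starting point is the work of He, Peng and Sun \cite{HPS} on federated learning with constraints. They certify an inner consensus solver by a criterion that a server assembles from local scalars. They confine the iterates to a compact set by an inequality containing no smoothness constant, and only afterwards invoke local Lipschitz continuity. We follow this plan, and two new obstacles arise. First, without a server a global test is slow, and the agents do not know how long to run it. Second, a failed test must be attributed to the right unknown, since a poor network and an underestimated curvature can have the same symptoms.

\subsection{Our contributions}
\begin{itemize}[leftmargin=1em]
\item We answer the question affirmatively, up to additive terms independent of $\epsilon$, for convex problems (Theorem~\ref{thm:cvx}) and strongly convex problems (Theorem~\ref{thm:sc}). As far as we know, these are the first parameter-free decentralized methods with the optimal accelerated rates, even for static networks and globally smooth losses.
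\item We give an accelerated inner solver whose analysis uses smoothness only through inequalities that each agent can check on its own queries (Theorem~\ref{thm:inner}). If these checks pass and the global criterion fails, the network is provably at fault.
\item We show that a polylogarithmic number of global tests can be carried out by neighbor communication at constant-factor overhead, with no knowledge of the network (Theorem~\ref{thm:audit}). The additive cost of order $\tau$ in oracle calls is necessary (Theorem~\ref{thm:lb}).
\end{itemize}

\subsection{Related work}
\paragraph{Tuned decentralized methods}
For methods whose iterates lie in the span of local and received information, Scaman et al.\ \cite{S17,S19} proved lower bounds of the above orders on static networks. Kovalev et al.\ \cite{K21} did so for strongly convex problems on time-varying networks. Matching methods appear in \cite{KSR20,K21,LL24}. We use the word ``optimal'' in this sense. In the remaining case, convex problems on time-varying networks, our benchmark is the tuned bound of \cite{LL24}.

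\paragraph{Adaptive decentralized methods}
The closest works are those of Kuruzov, Chen, Scutari and Gasnikov \cite{KSG24,KCSG25,CKS26a,CKS26b}. They choose stepsizes from local curvature information on a static network and coordinate them by min-consensus. Their guarantees, which extend to locally smooth losses, are unaccelerated: for example, \cite{CKS26a} needs $\cO(1/\epsilon)$ iterations in the convex case. These methods are simpler than ours, and some allow nonsmooth terms. A decentralized proximal augmented Lagrangian method with a relative error criterion is studied in \cite{ZWLY26}. The fast method of \cite{PTT26} takes a global Lipschitz constant as input.

\paragraph{Techniques used here}
Centralized acceleration with unknown or local constants is treated in \cite{N13,LM23,LOZ23}. Our convex outer loop resembles the inexact proximal framework of \cite{MS13}. Our inner solver combines optimistic dual averaging with iterate averaging \cite{C19,J20} and gradient tracking \cite{NOS17}. Absorbing tracking errors into the Bregman terms of an accelerated method goes back to \cite{LL24}. We also use convex interpolation \cite{THG17}, max-consensus stopping tests \cite{YS07}, local checking with global reset \cite{APVD94}, and an indistinguishability argument in the style of \cite{A80}.

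\section{Notation and preliminaries}
A \emph{stack} $z=(z_1,\ldots,z_n)$ has one vector or scalar per agent. We use the inner product $\langle z,z'\rangle=\frac1n\sum_i\langle z_i,z_i'\rangle$ and its norm, and identify a vector with the corresponding constant stack. Let $\bar z=\frac1n\sum_iz_i$, $z^\perp=z-\bar z$ and $\nabla F(z)=(\nabla f_i(z_i))_i$. A quantity is \emph{common} if all agents hold exactly the same value. The closed ball is $\cB(c,\rho)$, and the projection $\Pi_X$ acts on each agent's vector. Let $L(\rho)<\infty$ be the smallest Lipschitz constant shared by all $\nabla f_i$ on $\cB(0,\rho)$, and set
\[
R=\max\{1,\|x^*\|\},\qquad L=\max\{1,L(27R)\},\qquad G=\|\nabla F(0)\|.
\]
The notation $\cO(\cdot)$ hides absolute constants. The notation $\tO(\cdot)$ also hides powers of logarithms of the problem and network constants, but \emph{never} of $1/\epsilon$.

A method \emph{reaches} an accuracy at round $t$ if every agent's output has that accuracy from round $t$ on. Its oracle complexity is the largest number of calls made by one agent until then.

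\paragraph{Mixing}
On a time-varying network, $\Mix_s$ multiplies a stack by the next $s$ matrices $W_t$. On a static network, it multiplies by $p_s(W)$, where $p_s=(1+2\sum_{j=1}^sT_j)/(2s+1)$ and the $T_j$ are the Chebyshev polynomials. Either version takes $s$ rounds.

\begin{lemma}[\textbf{mixing}]\label{lem:mix}
The map $\Mix_s$ preserves $\bar z$ and does not increase $\|z^\perp\|$. If $s\ge\tau$, it reduces $\|z^\perp\|$ by a factor of at least $16$. A message relayed by every agent that hears it reaches all agents within $D:=\tau\lceil\log_2n\rceil$ rounds.
\end{lemma}

\paragraph{Local tests}
Let $D_i(x,x')=f_i(x)-f_i(x')-\langle\nabla f_i(x'),x-x'\rangle$. Given $M>0$, $\sigma\ge0$ and a finite set $S_i$ of points that it has queried, agent $i$ can test whether
\begin{align}
D_i(x,x')&\ge\|\nabla f_i(x)-\nabla f_i(x')\|^2/M&&\forall x,x'\in S_i,\tag{T1}\label{T1}\\
D_i(x,x')&\ge\sigma\|x-x'\|^2&&\forall x,x'\in S_i.\tag{T2}\label{T2}
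\end{align}

\begin{lemma}[\textbf{meaning of the local tests}]\label{lem:test}
\begin{enumerate}[label=(\alph*),leftmargin=1.5em]
\item If $S_i\subset\cB(0,\rho)$ and $M\ge2L(3\rho)$, then \eqref{T1} holds.
\item If $f_i$ is $\mu$-strongly convex with $\mu\ge2\sigma\ge0$, then \eqref{T2} holds.
\item Suppose both tests hold, and let $\phi_i=f_i-\frac\sigma2\|\cdot-v\|^2$ for some $v$. Then some convex $\tilde\phi_i$ with an $M$-Lipschitz gradient on $\bR^d$ has the same values and gradients as $\phi_i$ on $S_i$.
\end{enumerate}
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:pre}.

\paragraph{Audits}
We first describe our methods with two global operations, called \emph{audits}. Section~\ref{sec:audit} implements them under Assumption~\ref{as:net}.
\begin{itemize}[leftmargin=1em]
\item $\Norm(z)$ returns a common $\nu$ with $\|z\|\le\nu\le2\|z\|$. Applied to $0/1$ flags, it tells whether any agent has failed a local test.
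\item $\Avg(z,\delta)$, for $\delta\in(0,1]$, returns a stack $z'$ with mean $\bar z$ and a common $\hat z$ such that $\max_i\|z_i'-\hat z\|\le\delta\|z^\perp\|$.
\end{itemize}
We abbreviate $\Mean(z,\eta)=\Avg\big(z,\min\{1,\eta/(1+\Norm(z))\}\big)$. Its output $(z',\hat z)$ satisfies
\begin{equation}\label{mean}
\max\{\|z'^\perp\|,\ \|\hat z-\bar z\|\}\le\min\{\eta,\|z^\perp\|\}.
\end{equation}

\section{Parameter-free methods for solving \eqref{pb}}\label{sec:outer}
\subsection{Algorithm description}
Each outer iteration runs $N$ steps of the inner solver (Algorithm~\ref{alg:inner} in Section~\ref{sec:inner}) with the current guesses. It then either accepts the result, or rejects it and changes one guess. The local tests are applied to the set $S_i$ of points queried by agent $i$ in that iteration, including the starting point and the candidate $y^+$ or $c^+$. The counter $J$ records rejections. Runs are shortened by the factor $(J+1)^{-2}$, which keeps the total discarded work proportional to the useful work, up to lower-order terms.

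\begin{algorithm}[h]
\caption{Outer loop for convex problems (the output is the current $y$)}\label{alg:cvx}
\begin{algorithmic}[1]
\State Set $y=v=0$, $\rho=M=s=1$, $k=J=0$ and $A=1/(1+\Norm(\nabla F(0)))$.
\For{$j=1,2,\ldots$}
\State Set $\eta=1/(20j^2)$, $N=\lceil(k+1)/(J+1)^2\rceil$ and $X=\cB(0,\rho)$.
\State $(h,\cdot)=\Mean(\nabla F(y),\eta/(1+A))$.
\State Call Algorithm~\ref{alg:inner} with $(X,y,v,h,A,0,M,s,N)$.
\State $(\cdot,\hat y)=\Mean\big(y_N,\eta/[A_N(1+\Norm(g_N))]\big)$ and $y^+=\Pi_X\hat y$.
\State $(\cdot,\hat g)=\Mean((\nabla\lambda_i)_i,\eta)$ and $v^+=\Pi_X(v-\hat g)$.
\State \textbf{Local update:} $E_i=A_Nf_i(y^+)-Af_i(y)-\lambda_i(v^+)-\frac12\|v^+-v\|^2$.
\State $(\cdot,\hat E)=\Mean(E,\eta)$.
\State \textbf{if} some agent fails \eqref{T1}, double $M$ and increment $J$;
\State \textbf{else if} $\hat E>3\eta$, double $s$ and increment $J$;
\State \textbf{else if} $\|v^+\|=\rho$, double $\rho$ and increment $J$;
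\State \textbf{else} accept: $(y,v,A,k)\gets(y^+,v^+,A_N,k+N)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Outer loop for strongly convex problems (the output is the current $c$)}\label{alg:sc}
\begin{algorithmic}[1]
\State Set $c=0$, $h=\nabla F(0)$, $\nu=\Norm(h)$, $s=1$ and $k=J=0$.
\State Set $M=\sigma=\Norm(\nabla F(e)-\nabla F(0))$ for a unit vector $e$. Stay idle if $\nu\sigma=0$.
\Loop
\State Set $\alpha=\sqrt{\sigma/(8M)}$ and $m=\max\{\lceil\log_2(7/\alpha)\rceil,\lceil(k+1)/(J+1)^2\rceil\}$.
\State Set $N=\lceil4m/\alpha\rceil$ and $X=\cB(c,\nu/\sigma)$.
\State Call Algorithm~\ref{alg:inner} with $(X,c,c,h,1/\sigma,\sigma,M,s,N)$.
\State $(\cdot,\hat y)=\Avg(y_N,1)$, $c^+=\Pi_X\hat y$ and $h^+=h_N+\nabla F(c^+)-g_N$.
\State \textbf{if} some agent fails \eqref{T1}, double $M$ and increment $J$;
\State \textbf{else if} some agent fails \eqref{T2}, halve $\sigma$ and increment $J$;
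\State \textbf{else if} $\Norm(h^+)>2^{-m}\nu$, double $s$ and increment $J$;
\State \textbf{else} accept: $(c,h,\nu,k)\gets(c^+,h^+,2^{-m}\nu,k+m)$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
The next two lemmas show that all queries stay in a fixed ball and that a guess is changed only when it is wrong. The proofs for this subsection are in Appendix~\ref{app:outer}.

\begin{lemma}[\textbf{bounded iterates and guesses of Algorithm~\ref{alg:cvx}}]\label{lem:cvx}
Throughout Algorithm~\ref{alg:cvx}, we have $f(y)-f^*\le5R^2/A$, $\rho\le9R$, $M\le4L$ and $s\le2\tau$.
\end{lemma}

\begin{lemma}[\textbf{bounded iterates and guesses of Algorithm~\ref{alg:sc}}]\label{lem:sc}
Suppose each $f_i$ is $\mu$-strongly convex with $\mu>0$, and let $\kappa=L(1+33G/\mu)/\mu$. Throughout Algorithm~\ref{alg:sc}, we have $\|\nabla f(c)\|\le\nu\le2^{1-k}G$, $X\subset\cB(0,11G/\mu)$, $\sigma\ge\mu/4$, $M\le4\kappa\mu$ and $s\le2\tau$.
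\end{lemma}

In both theorems below, audits are implemented as in Section~\ref{sec:audit}, and \emph{all} rounds are counted.

\begin{theorem}[\textbf{complexity for convex problems}]\label{thm:cvx}
Under Assumptions~\ref{as:f} and~\ref{as:net}, for every $\epsilon>0$, Algorithm~\ref{alg:cvx} reaches $f(y)-f^*\le\epsilon$ with
\[
\cO\big(\tau\sqrt{LR^2/\epsilon}\big)+\tO(\tau)\ \text{ rounds}\quad\text{and}\quad
\cO\big(\sqrt{LR^2/\epsilon}\big)+\tO(\tau)\ \text{ oracle calls}.
\]
\end{theorem}

\begin{theorem}[\textbf{complexity for strongly convex problems}]\label{thm:sc}
Suppose in addition that each $f_i$ is $\mu$-strongly convex for an unknown $\mu>0$, and let $\kappa$ be as in Lemma~\ref{lem:sc}. For every $\epsilon\in(0,1/2)$, Algorithm~\ref{alg:sc} reaches $\|\nabla f(c)\|\le\epsilon G$ with
\[
\cO\big(\tau\sqrt\kappa\log(\kappa/\epsilon)\big)+\tO(\tau)\ \text{ rounds}\quad\text{and}\quad
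\cO\big(\sqrt\kappa\log(1/\epsilon)\big)+\tO(\sqrt\kappa+\tau)\ \text{ oracle calls}.
\]
\end{theorem}

\begin{remark}
(a) The hidden logarithms are those of $n\tau LR(1+G)$ in Theorem~\ref{thm:cvx} and of $n\tau\kappa$ in Theorem~\ref{thm:sc}. (b) The floors $L,R\ge1$ reflect the initial guesses $M=\rho=1$ and amount to a choice of units. As usual with backtracking, guesses that are too small cost only additive logarithmic terms.
\end{remark}

\subsection{Communication overheads}
An inner step uses $3s$ rounds, and an outer iteration uses $\cO(1)$ audits. Only polylogarithmically many outer iterations occur in the first $t$ rounds. Between audits, the agents exchange no information about stepsizes or curvature.

\section{An inner solver with locally verifiable hypotheses}\label{sec:inner}
\subsection{Algorithm description}
Algorithm~\ref{alg:inner} tracks the average gradient in $h_k$ and its weighted sum in $U_k$. Gradients are evaluated at projected points. Hence all queries lie in $X$, however bad the guesses or the network are.

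\begin{algorithm}[h]
\caption{An accelerated tracking solver on a ball}\label{alg:inner}
\textbf{Input:} $(X,y,v,h,A,\sigma,M,s,N)$, where $y,v\in X$ are common, $A,M>0$ and $\sigma\ge0$.
\begin{algorithmic}[1]
\State Let $r(x)=\frac\sigma2\|x-v\|^2$ and $\phi_i=f_i-r$.
\State Set $y_0=x_0=y$, $g_0=(\nabla\phi_i(y))_i$, $h_0=h$, $U_0=0$, $A_0=A$ and $b_0=1$.
\For{$k=1,\ldots,N$}
\State $a_k=\min\{A_{k-1},\sqrt{A_{k-1}b_{k-1}/(8M)}\}$, \ $A_k=A_{k-1}+a_k$, \ $b_k=b_{k-1}+\sigma a_k$.
\State \textbf{Local update:} $v_k=\Pi_X\big(v-(U_{k-1}+a_kh_{k-1})/b_k\big)$.
\State \textbf{Communication:} $y_k=\Mix_s\big((A_{k-1}y_{k-1}+a_kv_k)/A_k\big)$.
\State \textbf{Local update:} $x_k=\Pi_Xy_k$ and $g_k=(\nabla\phi_i(x_{k,i}))_i$.
\State \textbf{Communication:} $h_k=\Mix_s(h_{k-1}+g_k-g_{k-1})$, then $U_k=\Mix_s(U_{k-1}+a_kh_k)$.
\EndFor
\State Return $A_N,y_N,g_N,h_N$ and the affine maps $\lambda_i(x)=\sum_{k=1}^Na_k[\phi_i(x_{k,i})+\langle g_{k,i},x-x_{k,i}\rangle]$.
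\end{algorithmic}
\end{algorithm}

Both outer loops call the solver with $\bar h_0=\bar g_0$. By Lemma~\ref{lem:mix}, for every $s$ we then have
\begin{equation}\label{means}
\bar h_k=\bar g_k,\qquad\bar U_k=\sum_{j=1}^ka_j\bar g_j,\qquad A_k\bar y_k=A_{k-1}\bar y_{k-1}+a_k\bar v_k,\qquad\bar y_k\in X.
\end{equation}

\subsection{Output of the solver}
For $x\in\bR^d$, define
\[
\ell_k(x)=\frac1n\sum_{i=1}^n\big[\phi_i(x_{k,i})+\langle g_{k,i},x-x_{k,i}\rangle\big],\qquad
\psi_k(x)=\frac12\|x-v\|^2+\sum_{j=1}^ka_j(\ell_j+r)(x).
\]
The following result, proved in Appendix~\ref{app:inner}, makes no reference to $x^*$ or to the true constants of the $f_i$.

\begin{theorem}[\textbf{output of Algorithm~\ref{alg:inner}}]\label{thm:inner}
Suppose that $\bar h_0=\bar g_0$, that $s\ge\tau$, and that every agent passes \eqref{T1} and \eqref{T2} on its points $x_{0,i},\ldots,x_{N,i}$. Then, with $\xi=\|h_N^\perp\|+M\|y_N^\perp\|$,
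\begin{equation}\label{inner}
A_N(\ell_N+r)(\bar y_N)+\frac{2A_N}M\xi^2\le Af(y)+\min_X\psi_N+\frac{2A}M\|h^\perp\|^2.
\end{equation}
\end{theorem}

\section{Audits without a server}\label{sec:audit}
\subsection{Protocol description}
Given an integer $B\ge1$, let $I=\lfloor\log_2B\rfloor$. The operation $\Long_B$ applies $\Mix_{2^i}$ exactly $\lfloor B/(2^i(I+1))\rfloor$ times for each $i=0,\ldots,I$, and is padded to last $B$ rounds. To \emph{elect} a value from a stack, each agent keeps and rebroadcasts the lexicographically largest value it has heard, for $B$ rounds. In one more round, it checks that its neighbors hold the same value.

The $j$th audit of a run, if begun in round $t$, uses $B=\lceil t/(16j^2)\rceil$ and proceeds as follows.
\begin{itemize}[leftmargin=1em]
\item $\Norm(z)$: compute $w'=\Long_B((\|z_i\|^2)_i)$ and elect $q$ from $w'$. Agent $i$ checks that $w_i'\ge q/4\ge0$. Return $\sqrt q$.
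\item $\Avg(z,\delta)$: compute $z'=\Long_B(z)$, elect $\hat z$ from $z'$, and compute $\nu=\Norm(z-\hat z)$ with the same $B$. Agent $i$ checks that $\|z_i'-\hat z\|\le\delta\nu/4$. Return $(z',\hat z)$.
\end{itemize}
Early audits may be too short, and we repair them by restarting. In every round, each agent broadcasts a \emph{label}, the round in which its current run began. An agent becomes \emph{alarmed} if one of the above checks fails, if it hears an alarm or a different label, or if its next instruction cannot be executed. An alarmed agent only broadcasts the alarm. At the start of the next round whose number is a power of two, it restarts the algorithm from scratch.

\subsection{Complexity analysis}
\begin{theorem}[\textbf{cost of the audits}]\label{thm:audit}
Consider an algorithm that communicates through $\Mix$ and audits, and whose control flow depends only on audit outputs. Suppose that, in every execution with correct audits, the $j$th audit satisfies
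\begin{equation}\label{few}
j+\log_2(1/\delta)=\cO(\log^3(K+w)).
\end{equation}
Here $K\ge2$ is fixed, $w$ is the number of preceding mixing rounds outside audits, and $\delta=1$ for $\Norm$. Then there is $T\le\tau\cdot\mathrm{polylog}(n\tau K)$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=1.5em]
\item In some round not later than $T$, all agents begin a run that is never restarted and in which every audit is correct.
\item By any round $t\ge T$, this run has performed at least $t/4$ mixing rounds outside audits, unless the algorithm has become idle.
\end{enumerate}
\end{theorem}

The oracle calls lost in the early runs account for the term $\tO(\tau)$ in our oracle bounds. Tuned methods have no such term, but under Assumption~\ref{as:net} it is necessary up to logarithms.

\begin{theorem}[\textbf{necessity of the additive term}]\label{thm:lb}
Suppose a method obeying Assumption~\ref{as:net} satisfies the round bound of Theorem~\ref{thm:cvx} on all static networks and in all dimensions. Then there are static instances with $L,R,G=\cO(1)$ and arbitrarily large $\tau$ on which its oracle complexity for $\epsilon=1$ is $\Omega(\tau)$.
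\end{theorem}
Both theorems are proved in Appendix~\ref{app:audit}.

\section{Concluding remarks}
We have shown that ignorance of the smoothness, the strong convexity modulus, the distance to a solution and the network costs only additive terms in decentralized convex optimization. The results are theoretical: we assume exact arithmetic and synchronous rounds, have not optimized constants, and report no experiments. It would be useful to obtain the same rates with a single-loop method, to require strong convexity only of $f$, and to allow nonsmooth terms or directed links.

\appendix
\section*{Appendix}
Appendices~\ref{app:pre}--\ref{app:audit} establish the components, and Appendix~\ref{app:outer} combines them.

\section{Proofs of Lemmas~\ref{lem:mix} and~\ref{lem:test}}\label{app:pre}
\begin{proof}[Proof of Lemma~\ref{lem:mix}]
In the time-varying case, the contraction factor is at most $(1-\gamma)^s$, which is at most $e^{-3}<1/16$ for $s\ge\tau$. In the static case,
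\[
p_s(\cos\theta)=\frac{\sin((s+1/2)\theta)}{(2s+1)\sin(\theta/2)},\qquad p_s(1)=1,\qquad|p_s|\le1\ \text{ on }[-1,1].
\]
If $\cos\theta\le1-\gamma$, then $\sin^2(\theta/2)\ge\gamma/2$. For $s\ge\tau$, this gives $|p_s(\cos\theta)|\le\sqrt2/24<1/16$.

The matrix of $\lceil\log_2n\rceil$ consecutive applications of $\Mix_\tau$ is within $n^{-4}$ of $\mathbf1\mathbf1^T/n$, so all its entries are positive. Hence any $D$ consecutive rounds contain a time-respecting path from each agent to each other agent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Write $u=\nabla f_i(x)-\nabla f_i(x')$.

(a) The function $D_i(\cdot,x')$ is nonnegative and has gradient $u$ at $x$. Since $\|2u/M\|\le2\rho$, the segment from $x$ to $x-2u/M$ lies in $\cB(0,3\rho)$, where the gradient is $M/2$-Lipschitz. Thus $0\le D_i(x-2u/M,x')\le D_i(x,x')-\|u\|^2/M$.

(b) This is the definition of strong convexity.

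(c) By \eqref{T2}, the Bregman difference of $\phi_i$ is $D_i(x,x')-\frac\sigma2\|x-x'\|^2\ge D_i(x,x')/2$. Adding \eqref{T2} for the two orders gives $\langle u,x-x'\rangle\ge2\sigma\|x-x'\|^2$, so $\|u-\sigma(x-x')\|\le\|u\|$. With \eqref{T1}, we obtain, for all $x,x'\in S_i$,
\begin{equation}\label{interp}
\phi_i(x)-\phi_i(x')-\langle\nabla\phi_i(x'),x-x'\rangle\ge\frac1{2M}\|\nabla\phi_i(x)-\nabla\phi_i(x')\|^2.
\end{equation}
By the interpolation theorem of \cite{THG17}, finitely many values and gradients satisfying \eqref{interp} for all ordered pairs are those of a convex function with an $M$-Lipschitz gradient on $\bR^d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}
Let $d_k=g_k-g_{k-1}$, and define $a_{N+1}$ by the same formula as the other weights. The $a_k$ are nondecreasing, $A_k\le2A_{k-1}$, and $a_k^2/b_k\le A_{k-1}/(8M)$. Put
\[
p_k=\|h_k^\perp\|,\qquad q_k=\|U_k^\perp\|/a_{k+1},\qquad u_k=M\|y_k^\perp\|,\qquad\xi_k=p_k+q_k+u_k.
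\]

\paragraph{Disagreement}
Let $z_k=v-(U_{k-1}+a_kh_{k-1})/b_k$, so that $v_k=\Pi_Xz_k$. Then
\[
\|v_k^\perp\|\le\|v_k-\Pi_X\bar z_k\|\le\|z_k^\perp\|\le a_k(p_{k-1}+q_{k-1})/b_k.
\]
Lemma~\ref{lem:mix} now yields
\[
p_k\le\frac{p_{k-1}+\|d_k\|}{16},\qquad q_k\le\frac{q_{k-1}+p_k}{16},\qquad u_k\le\frac{u_{k-1}+(p_{k-1}+q_{k-1})/8}{16}.
\]
Adding these gives $\xi_k\le(\xi_{k-1}+\|d_k\|)/8$. Therefore
\begin{equation}\label{xi}
2A_k\xi_k^2\le A_{k-1}(\xi_{k-1}^2+\|d_k\|^2)/8.
\end{equation}

\paragraph{Consecutive linear models}
Let $e_k=x_k-\bar y_k$. Since $\bar y_k\in X$, we have $\|e_k\|\le u_k/M$. By the definition of $\ell_k$, the difference $(\ell_{k-1}-\ell_k)(\bar y_{k-1})$ equals
\[
\frac1n\sum_i\big[\phi_i(x_{k-1,i})-\phi_i(x_{k,i})-\langle g_{k,i},x_{k-1,i}-x_{k,i}\rangle\big]+\langle d_k,e_{k-1}\rangle.
\]
By \eqref{interp} and Young's inequality, this is at least $(\|d_k\|^2/4-u_{k-1}^2)/M$. Set $V_k=A_k(\ell_k+r)(\bar y_k)$. Using \eqref{means} and the convexity of $\ell_k+r$, we obtain
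\begin{equation}\label{V}
V_k\le V_{k-1}+\frac{a_k}n\sum_i(\ell_k+r)(v_{k,i})+\frac{A_{k-1}}M\Big(u_{k-1}^2-\frac{\|d_k\|^2}4\Big).
\end{equation}

\paragraph{Growth of the model minimum}
Let $\psi_k^*=\min_X\psi_k$, attained at $v_k^*$. By \eqref{means}, $\psi_k(x)=\frac{b_k}2\|x-z_k^*\|^2+\text{const}$, where $z_k^*=v-\bar U_k/b_k$. The point $v_{k,i}$ minimizes the $b_k$-strongly convex function $\psi_k-b_k\langle z_{k,i}-z_k^*,\cdot\rangle$ over $X$. Hence
\[
\psi_k(v_{k,i})-\psi_k^*\le b_k\langle z_{k,i}-z_k^*,v_{k,i}-v_k^*\rangle-\frac{b_k}2\|v_{k,i}-v_k^*\|^2\le\frac{b_k}2\|z_{k,i}-z_k^*\|^2.
\]
Moreover, $b_k(z_k-z_k^*)=a_k\bar d_k-(U_{k-1}+a_kh_{k-1})^\perp$, and the two terms are orthogonal. Since $a_k(\ell_k+r)(v_{k,i})\le\psi_k(v_{k,i})-\psi_{k-1}^*$, averaging over $i$ gives
\begin{equation}\label{psi}
\frac{a_k}n\sum_i(\ell_k+r)(v_{k,i})\le\psi_k^*-\psi_{k-1}^*+\frac{A_{k-1}}{16M}\big(\|d_k\|^2+(p_{k-1}+q_{k-1})^2\big).
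\end{equation}

\paragraph{Conclusion}
Combining \eqref{xi}, \eqref{V} and \eqref{psi}, we get
\[
V_k-\psi_k^*+\frac{2A_k}M\xi_k^2\le V_{k-1}-\psi_{k-1}^*+\frac{A_{k-1}}M\Big(\frac98\xi_{k-1}^2-\frac1{16}\|d_k\|^2\Big).
\]
The left side is therefore nonincreasing in $k$. At $k=0$, it equals $Af(y)+2A\|h^\perp\|^2/M$. As $\xi\le\xi_N$, inequality \eqref{inner} follows. \qed

\section{Proofs of the results in Section~\ref{sec:audit}}\label{app:audit}
\subsection{Proof of Theorem~\ref{thm:audit}}
Call the network \emph{clean} if all agents began their current run in the same round and none has been alarmed since.

\paragraph{An audit that raises no alarm is correct}
Each communication graph is connected, so an elected value that passes all comparisons is common. In $\Norm$, all $w_i'$ lie in $[q/4,q]$. So does their mean $\|z\|^2$, as required. In $\Avg$, we have
\[
\|\bar z-\hat z\|\le\max_i\|z_i'-\hat z\|\le\delta\|z-\hat z\|/2.
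\]
Since $\delta\le1$, this implies $\|z-\hat z\|\le2\|z^\perp\|$, and hence the specification. By induction, a clean network is performing an execution with correct audits.

\paragraph{Late audits raise no alarm}
One of the scales $2^i$ lies in $[\tau,2\tau)$. By Lemma~\ref{lem:mix}, $\Long_B$ therefore contracts disagreement by a factor
\[
\beta\le16^{-\lfloor B/(2\tau(I+1))\rfloor}.
\]
Suppose that $B\ge D$ and $\beta\le\delta/(8n)$. Then all elections agree. In $\Norm$, the nonnegative stack $(\|z_i\|^2)_i$ has norm at most $\sqrt n\|z\|^2$. Thus each $w_i'$ is within $n\beta\|z\|^2\le\|z\|^2/8$ of $\|z\|^2$, and the check passes. In $\Avg$, we have $\|z_i'-\hat z\|\le2\sqrt n\beta\|z^\perp\|\le\delta\nu/4$, so that check passes too.

Let $\Lambda(t)=\cO(\log^3(K+t))$, with $\Lambda\ge1$, be the bound in \eqref{few}. An audit begun by a clean network in round $t$ has $t/(16\Lambda(t)^2)\le B\le t$. Both conditions above then hold as soon as
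\begin{equation}\label{T0}
\frac t{16\Lambda(t)^2}\ge2\tau(1+\log_2t)\big(1+\log_2(8n)+\Lambda(t)\big).
\end{equation}
This is true for all $t\ge T_0$, for some $T_0$ with $D<T_0\le\tau\cdot\mathrm{polylog}(n\tau K)$.

\paragraph{The last restart}
The $j$th audit, if begun in round $t$, lasts at most $4B+2\le t/(4j^2)+6$ rounds. Let $t_1$ be the first power of two exceeding $2T_0+6$. Every audit begun before $T_0$ ends before $t_1$.

Consider the start of round $t_1$, just after the alarmed agents have restarted. If all labels agree, the network is clean, because any later alarm would have changed a label. It then stays clean forever. Otherwise, some edge joins two different labels, and an alarm is raised in round $t_1$. The alarm reaches every agent within $D<t_1$ further rounds. All agents then restart in round $2t_1$, and the network is clean from then on. This proves (a) for any $T\ge2t_1$.

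By round $t\ge T_0$, the audits of the final run have used at most $\sum_jt/(4j^2)+6\Lambda(t)\le t/2$ rounds, where we used \eqref{T0}. At least $t/2-2t_1$ rounds remain for mixing. Hence (b) holds with $T=8t_1$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}
We use the following classical bound \cite{NY83}. There is $c>0$ such that, for every $N$ and in sufficiently high dimension, no deterministic method with at most $N$ oracle calls guarantees error at most $c/N^2$ on all convex functions with a $1$-Lipschitz gradient and a minimizer in $\cB(0,1)$.

Consider cycles with weight $1/3$ on each edge and on the diagonal. On the triangle, give all agents the same function $\varphi$ from this class. Their states remain identical, so they act as one deterministic method for $\varphi$. Since $n,\tau,L,R,G=\cO(1)$, the assumed round bound gives error at most $c/N^2$ by a round $t=\Theta(N)$ independent of $\varphi$. For some $\varphi$, each agent has therefore made more than $N$ calls by round $t$.

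Now take the cycle with $n=4t+2$ agents, for which $\gamma=\Theta(n^{-2})$ and $\tau=\Theta(N)$. Give $\varphi$ to the $2t+1$ agents within distance $t$ of agent $1$. Give $\varphi+8\|\cdot-u\|^2$ to the others, where $u\in\{e,-e\}$ for a unit vector $e$. For either choice of $u$, agent $1$ behaves through round $t$ exactly as on the triangle.

The objective is $f=\varphi+4\|\cdot-u\|^2$, and $f^*\le\varphi(u)\le\min\varphi+2$. Thus $f(x)\le f^*+1$ implies $\|x-u\|^2\le3/4$. No point satisfies this for both choices of $u$. On one of the two instances, agent $1$ has made more than $N=\Omega(\tau)$ calls and its output still has error greater than $1$. Both instances have $L,G\le17$ and $R\le2$. \qed

\section{Proofs of the results in Section~\ref{sec:outer}}\label{app:outer}
\subsection{Proof of Lemma~\ref{lem:cvx}}
Here $\sigma=0$, so \eqref{T2} always holds. We also have
\[
\bar E=A_Nf(y^+)-Af(y)-\psi_N(v^+),\qquad\psi_N(x)\le(A_N-A)f(x)+\tfrac12\|x-v\|^2,
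\]
where the inequality uses only convexity.

\paragraph{Confinement}
Let $\cE=1+A(f(y)-f^*)+\frac12\|v-x^*\|^2$, and define $\cE^+$ in the same way from $(A_N,y^+,v^+)$. Initially $A\le1/(1+G)$ and $f(0)-f^*\le GR$, so $\cE\le5R^2/2$.

Consider an iteration with $\hat E\le3\eta$, so that $\bar E\le4\eta$. Suppose that $x^*\in X$ or that $v^+$ is interior to $X$. By \eqref{mean}, $v^+$ minimizes $\psi_N+\langle\zeta,\cdot\rangle$ over $X$ for some $\|\zeta\|\le\eta$. In the interior case, it also minimizes this function over $\bR^d$. In either case,
\[
\psi_N(v^+)\le\psi_N(x^*)-\tfrac12\|v^+-x^*\|^2+\eta\|v^+-x^*\|.
\]
It follows that $\cE^+\le\cE+4\eta+\eta\|v^+-x^*\|\le\cE+5\eta\cE^+$. This applies in particular to every accepted iteration. Since $\prod_j(1-1/(4j^2))\ge1/2$, we always have $\cE\le5R^2$, and $\cE^+\le5R^2$ in every iteration of the kind just considered. This proves the bound on $f(y)-f^*$.

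If $\rho\ge R$ when it is doubled, then $x^*\in X$ and $\hat E\le3\eta$. Hence $\rho=\|v^+\|\le(1+\sqrt{10})R$. It follows that $\rho\le9R$ throughout.

\paragraph{The curvature guess}
All queries lie in $\cB(0,9R)$. By Lemma~\ref{lem:test}(a), $M$ is doubled only if $M<2L$. Hence $M\le4L$.

\paragraph{The network guess}
Suppose that $s\ge\tau$ and that all agents pass \eqref{T1}. Since $\bar y_N\in X$, \eqref{mean} gives
\[
A_N\|\bar g_N\|\,\|y^+-\bar y_N\|\le\eta,\qquad\|y^+-x_N\|\le2\|y_N^\perp\|,\qquad2A\|h^\perp\|^2/M\le\eta.
\]
By Lemma~\ref{lem:test}(c), $f(y^+)\le\ell_N(y^+)+\frac M2\|y^+-x_N\|^2$. Theorem~\ref{thm:inner} then yields
\[
A_Nf(y^+)\le A_N\ell_N(\bar y_N)+\eta+2A_NM\|y_N^\perp\|^2\le Af(y)+\psi_N(v^+)+2\eta.
\]
So $\bar E\le2\eta$ and $\hat E\le3\eta$. Thus $s$ is doubled only if $s<\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:cvx}}
We first count the work in an execution with correct audits. By Lemma~\ref{lem:cvx}, $J\le J_*:=\lceil\log_2(72LR\tau)\rceil$.

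An inner step whose weight is the current $A$ doubles $A$, and it requires $A\le1/8$. Initially $A\ge1/(1+2G)$, so at most $k_0=\lceil\log_2(1+2G)\rceil$ accepted steps are of this type. Every other step increases $\sqrt A$ by at least $1/((1+\sqrt2)\sqrt{8M})\ge1/(14\sqrt L)$. By Lemma~\ref{lem:cvx}, $f(y)-f^*\le\epsilon$ whenever
\[
k\ge k_\epsilon:=k_0+\lceil32\sqrt{LR^2/\epsilon}\,\rceil.
\]
An iteration begun with $k<k_\epsilon$ has $N\le\lceil k_\epsilon/(J+1)^2\rceil$. The accepted ones use at most $2k_\epsilon$ steps in total. The rejected ones have distinct values of $J$, so they use at most $2k_\epsilon+J_*$ steps. Each step takes at most $6\tau$ rounds. Hence accuracy $\epsilon$ is reached with $\cO(k_\epsilon+J_*)$ oracle calls and $\cO(\tau(k_\epsilon+J_*))$ mixing rounds.

Next we verify \eqref{few} with $K=\tau LR(1+G)$. Each acceptance multiplies $k+1$ by at least $1+(J_*+1)^{-2}$. After $w$ mixing rounds we have $k\le w$, so at most $1+J_*+(J_*+1)^2\log_2(w+1)$ outer iterations have begun.

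It remains to bound the requested accuracies. Each step increases $\sqrt A$ by at most $1$, so all values of $A$ and $A_N$ so far are at most $(1+w)^2$. All gradient stacks have norm at most $G+9LR$. Also $\|y_N\|\le9R$, since mixing is nonexpansive. Additive constants of $f_i$ cancel in $E_i$. Every stack passed to $\Mean$, and the reciprocal of every tolerance, is therefore bounded by a fixed polynomial in $K+w$. This gives \eqref{few}.

By Theorem~\ref{thm:audit}, the final run completes the work counted above by round $\cO(T+\tau(k_\epsilon+J_*))$, where $T=\tO(\tau)$. Earlier runs make $\cO(1)$ oracle calls per round, hence $\cO(T)$ in total. \qed

\subsection{Proof of Lemma~\ref{lem:sc}}
The case $G=0$ is trivial, so assume $G>0$.

\paragraph{Confinement and the curvature guesses}
By \eqref{means}, $\bar h^+=\nabla f(c^+)$. The acceptance rule therefore preserves $\bar h=\nabla f(c)$ and $\|h\|\le\nu\le2^{1-k}G$. Initially $\mu\le\sigma=M\le2\kappa\mu$, and $\sigma\le M$ holds throughout. By Lemma~\ref{lem:test}(b), $\sigma$ is halved only if $\sigma>\mu/2$, so $\sigma\ge\mu/4$. We then have
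\[
\|x^*\|\le G/\mu,\qquad\|c-x^*\|\le2G/\mu,\qquad\nu/\sigma\le8G/\mu.
\]
Thus $X\subset\cB(0,11G/\mu)$, and Lemma~\ref{lem:test}(a) gives $M\le4\kappa\mu$.

\paragraph{The network guess}
Suppose that $s\ge\tau$ and that all local tests pass. The guesses $M$ and $\sigma$ may still be wrong for the true functions. We therefore work with the interpolants of Lemma~\ref{lem:test}(c), and set $\tilde f=\frac1n\sum_i\tilde\phi_i+r$. This function is $\sigma$-strongly convex and has a $2M$-Lipschitz gradient. It agrees with $f$ to first order at $c$ and $c^+$. Its minimizer $\tilde x$ and minimum value $\tilde f^*$ thus satisfy
\[
\|\tilde x-c\|\le\nu/\sigma,\qquad f(c)-\tilde f^*\le\nu^2/(2\sigma).
\]
In particular, $\tilde x\in X$. Convexity and smoothness of the interpolants give
\[
\psi_N(\tilde x)\le(A_N-A_0)\tilde f^*+\frac{\nu^2}{2\sigma^2},\qquad
\tilde f(\bar y_N)\le(\ell_N+r)(\bar y_N)+\frac{\xi^2}{2M}.
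\]
Since $A_0=1/\sigma$, the inner solver has $b_k=\sigma A_k$ and $A_N=(1+\alpha)^N/\sigma$. Substituting these facts into \eqref{inner}, we obtain
\[
\tilde f(\bar y_N)-\tilde f^*+\frac{\xi^2}M\le\omega:=\frac{3\nu^2}{\sigma(1+\alpha)^N}.
\]
Hence $\xi\le\sqrt{M\omega}$ and $\|\nabla\tilde f(\bar y_N)\|\le2\sqrt{M\omega}$.

The audit ensures $\|c^+-\bar y_N\|\le\|y_N^\perp\|\le\xi/M$. Thus $\|\bar h^+\|=\|\nabla\tilde f(c^+)\|\le4\sqrt{M\omega}$. The stacks $\nabla F(c^+)$ and $(\nabla\tilde\phi_i(c^+))_i$ differ by a constant stack, so
\[
\|(h^+)^\perp\|\le\|h_N^\perp\|+M\|c^+-x_N\|\le2\xi.
\]
It follows that
\[
\Norm(h^+)\le10\sqrt{M\omega}\le\frac7\alpha(1+\alpha)^{-N/2}\nu\le2^m2^{-2m}\nu,
\]
where we used $(1+\alpha)^{1/\alpha}\ge2$ and the choices of $m$ and $N$. The iteration is accepted. Thus $s$ is doubled only if $s<\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}
Again, we first count the work with correct audits. By Lemma~\ref{lem:sc}, $1/\alpha\le\sqrt{128\kappa}$ and $J\le J_*:=\log_2(32\kappa\tau)$. The desired accuracy holds once $k\ge k_\epsilon:=\lceil\log_2(2/\epsilon)\rceil$. An iteration begun with $k<k_\epsilon$ has
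\[
m\le m_0+k_\epsilon/(J+1)^2,\qquad m_0=\cO(\log(2\kappa)).
\]
It uses $\cO(m/\alpha)$ oracle calls and $\cO(sm/\alpha)$ mixing rounds.

The values of $m$ sum to at most $2k_\epsilon+m_0$ over accepted iterations, and to at most $2k_\epsilon+J_*m_0$ over rejected ones. This gives $\cO(\sqrt\kappa(k_\epsilon+J_*m_0))$ oracle calls. Each rejection multiplies $s/\alpha$ by at least $\sqrt2$. The values of $s/\alpha$ over rejected iterations therefore sum to $\cO(\tau\sqrt\kappa)$, and the number of mixing rounds is $\cO(\tau\sqrt\kappa(k_\epsilon+m_0))$.

An iteration lasts at least $s/\alpha$ mixing rounds. After $w$ mixing rounds, the same geometric growth thus gives $J=\cO(\log(2+w))$, and we also have $k\le w$. Each acceptance multiplies $k+1$ by at least $1+(J+1)^{-2}$, so $\cO(\log^3(2+w))$ iterations have begun. All audits have $\delta=1$, and \eqref{few} holds with $K=2$. By Theorem~\ref{thm:audit}, implementing the audits multiplies the rounds by a constant and adds $\tO(\tau)$ to both counts. \qed

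\end{document}
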